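\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathrm W}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Neural approximation of Wasserstein distance with a nearly optimal number of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Wang proved that a symmetric, permutation invariant neural network can approximate the $p$-Wasserstein distance between point sets to additive error $\eps$ with a number of parameters that does not depend on the number of points. Their proof applies universal approximation in a dimension comparable to a covering number of the domain, and it gives no explicit bound. We determine the required number of parameters up to logarithmic factors. For point sets in $[0,1]^d$ and $1\le p\le d$, sum-pooling ReLU networks of size $\eps^{-d}\,\mathrm{polylog}(1/\eps)$ suffice, and size $\Omega(\eps^{-d})$ is necessary. The same holds for every $p$ on the line, so $\W_1$ and $\W_2$ are covered in every dimension. For $p>d\ge2$ we obtain size $\eps^{-p}\,\mathrm{polylog}(1/\eps)$. The network unrolls a new optimization method, in which each spatial scale is updated at its own frequency, on a multiscale discretization of the transport problem.
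\end{abstract}

\section{Introduction}
A neural network that compares two point sets usually begins by compressing each of them to a vector of fixed length. It applies a network $h$ to every point and takes a weighted sum. A second network then estimates the distance from the two vectors. Such a model accepts inputs of any size, and the cost of the comparison does not depend on that size.

\citet{CW} showed that this design can approximate the $p$-Wasserstein distance $\W_p$ uniformly over all weighted point sets in a compact domain. It is natural to ask how large the network has to be. The pooled vector is essentially a histogram with $\eps^{-d}$ bins, and the second network must solve a transport problem between two histograms to the accuracy of one bin width. We show that this second task can cost little more than storing the histograms. We work with the following class.

\begin{definition}[Pooled network]\label{def:pooled}
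Let $h:\R^d\to\R^a$ and $\rho:\R^a\times\R^a\to\R$ be ReLU networks. For a weighted point set $A$, put $\mathbf h(A)=\sum_{(v,w)\in A}w\,h(v)$. The associated \emph{pooled network} is
\[
\mathcal N(A,B)=\rho(\mathbf h(A),\mathbf h(B))+\rho(\mathbf h(B),\mathbf h(A)).
\]
Its size is the sum of the sizes of $h$ and $\rho$.
\end{definition}

Every pooled network is symmetric and is invariant under reordering either point set. Up to a constant factor in size, the class contains the ProductNet of \citet{CW},
\begin{equation}\label{eq:productnet}
\rho\big(\phi(\mathbf h(A))+\phi(\mathbf h(B))\big).
\end{equation}

\paragraph{Contributions.}
Let $\mathrm{size}_{d,p}(\eps)$ be the least size of a pooled network with $|\mathcal N(A,B)-\W_p(A,B)|\le\eps$ for all finite weighted point sets $A,B$ in $[0,1]^d$. Our main result, Theorem~\ref{thm:main}, gives
\[
C^{-1}\eps^{-d}\ \le\ \mathrm{size}_{d,p}(\eps)\ \le\ C\eps^{-d}\log^C(1/\eps)\qquad\text{if $p\le d$ or $d=1$,}
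\]
where $C$ depends only on $d$ and $p$. Thus the optimal size is the covering number of the domain, up to logarithms. This includes all $p\in[1,2]$ in all dimensions. For $p>d\ge2$ the upper bound is $C\eps^{-p}\log^C(1/\eps)$, and we do not close the gap. Corollary~\ref{cor:productnet} treats the narrower form \eqref{eq:productnet}. There the same size suffices with high probability under any input distribution, and a further factor of about $\eps^{-d}$ suffices for all inputs.

Section~\ref{sec:general} gives a general method for convex programs with a hierarchy of $\ell_1$ penalties. Section~\ref{sec:points} expresses $\W_p^p$ as such a program and derives the bounds. The remaining proofs are in the appendices.

\paragraph{Related work.}
The closest result is Corollary 3.6 of \citet{CW}. Its outer networks come from the universal approximation theorem, applied in at least as many variables as the histogram has bins. Worst-case rates for that step are exponential in the number of variables \citep{Y18}. \citet{FHS} approximate the distance to a fixed reference measure using maxima over finitely many Kantorovich potentials. \citet{AD} construct embeddings adapted to the sliced Wasserstein distance. \citet{Dan} shows that transformers with fixed parameters can solve transport problems, in a model that keeps access to every point and forms no sketch of fixed length. We know of no earlier matching bounds on network size for this problem.

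One can also start from an algorithm. The method of \citet{JST}, applied to histograms with $\eps^{-d}$ bins at accuracy $\eps^p$, uses $\tO(\eps^{-2d-p})$ operations. \citet{JP} compute $\W_2$ on such a grid in time $\eps^{-d-1-o(1)}$ by reduction to minimum-cost flow. That algorithm uses branching and random access, so it does not directly give a network of the same size. Both counts exceed our network size by a power of $1/\eps$.

Several of our ingredients have precedents. Bounding transport cost by discrepancies on dyadic cells is standard \citep{IT,WB}, and \citet{Sh1} and \citet{KNP} use such bounds as preconditioners. Our graph discretizes the dynamic formulation of \citet{BB}, with a square-root mesh as in the Steiner spanners of \citet{LS}. Lemma~\ref{lem:predict} is an explicit variant of the area convexity method of \citet{Sh2}; see also \citet{JT}. Evaluating expensive terms less often is the idea of sliding methods \citep{LO} and of multigrid cycles. \citet{Sol} apply Gibbs kernels by convolution. What we add is a method that runs all scales at their own accelerated rates, and a discretization for which every scale then costs nearly linear work in total.

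\section{Preliminaries}
We fix an integer $d\ge1$ and a real $p\in[1,\infty)$. Constants, denoted by $C$ or implicit in $O(\cdot)$, depend only on $d$ and $p$. The notation $\tO(\cdot)$ also hides powers of $\log(1/\eps)$. We call a number \emph{dyadic} if it is an integer power of two. Logarithms, square roots and absolute values of vectors of masses are taken entrywise.

\paragraph{ReLU networks.}
A ReLU network is a directed acyclic graph in which each non-input unit computes an affine function of earlier units, optionally followed by $t\mapsto t_+=\max(t,0)$. Its \emph{size} is the number of units plus the number of connections. As in \citet{Y17}, connections may skip layers and weights are arbitrary reals. The minimum, maximum and median of a bounded number of values can be computed exactly in size $O(1)$.

\paragraph{Wasserstein distances and grids.}
A weighted point set is a finitely supported probability measure on $[0,1]^d$. We have $\W_p^p(A,B)=\min\mathbb E|X-Y|^p$, where the minimum is over couplings and $|\cdot|$ is the Euclidean norm. For dyadic $s$, let $\Gamma_s=s\mathbb Z^d\cap[0,1]^d$, and let $\lfloor v\rfloor_s$ be the point obtained by rounding each coordinate of $v$ down to a multiple of $s$. An \emph{$s$-cell} is a set $v+[0,s)^d$ with $v\in\Gamma_s$. For $s\le2$ there are at most $(2/s)^d$ of them. Two $s$-cells are \emph{neighbors} if their closures meet, so a cell is its own neighbor.

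We use two standard facts. First, if $v\ne v'$ lie in $\Gamma_{s_0}$, then
\begin{equation}\label{eq:separate}
|v-v'|\le2\sqrt d\,s\quad\text{for some dyadic $s\in[s_0,1]$ such that $v,v'$ lie in different $s$-cells.}
\end{equation}
Indeed, the largest such $s$ works. Second, let $\alpha,\beta$ be probability measures on a finite set, and let $\mathcal F$ be a family of subsets, any two of which are nested or disjoint. There is a coupling $(X,Y)$ with
\begin{equation}\label{eq:greedy}
\Pr(X\in Q,\ Y\notin Q)\le|\alpha(Q)-\beta(Q)|\qquad\text{for all }Q\in\mathcal F.
\end{equation}
To construct it, visit the sets in order of increasing size, ending with the whole space, and in each set match as much of the unmatched mass as possible. The total mass matched inside $Q$ is then $\min(\alpha(Q),\beta(Q))$.

\section{Networks of nearly optimal size}
We first solve a class of convex programs, and then show that the transport problem reduces to a small program in this class.

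\subsection{A general framework for multiscale programs}\label{sec:general}

\begin{definition}[Multiscale program]
Let $E$ be the disjoint union of nonempty finite sets $E_1,\dots,E_J$, and let $\cD$ be the set of $x\in\R^E$ that restrict to a probability vector on each $E_j$. Let $\cP_0,\dots,\cP_{K+1}$ be partitions of $E$, each refining the next, where $\cP_0$ consists of singletons and $\cP_{K+1}=\{E_1,\dots,E_J\}$. Write $x^k$ for the vector of masses that $x$ gives to the parts of $\cP_k$. A \emph{multiscale program} asks for the minimum over $\cD$ of
\[
F(x)=\ip cx+\sum_{k=0}^K2^k\|M_kx^k-b_k\|_1,
\]
where $b_k$ and each column of $M_k$ have $\ell_1$ norm at most $1$.
\end{definition}

The penalty at level $k$ will be updated about $2^k$ times. We begin with the update rule for a single penalty $\|Mz-b\|_1$. Suppose $M$ has $R\ge1$ rows, adding a zero row if necessary. Let $\bar M$ have entries $|M_{ij}|+1/R$, so that its column sums are at most $2$. Let $z_{-1}=z_0,z_1,z_2,\dots$ be positive vectors, each with sum $J$. Define $S_{-1},S_0,S_1,\dots$ by $S_0=0$ and $S_i-S_{i-1}=Mz_i-b$ for $i\ge0$. For $i\ge1$, obtain $(y_i,\omega_i)$ from the pair of vectors
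\begin{equation}\label{eq:predict}
\big(S_{i-2}+2(Mz_{i-2}-b),\ \bar Mz_{i-2}\big)
\end{equation}
by scaling the two entries in each row to a unit vector of $\R^2$. Put
\begin{equation}\label{eq:g}
g_i=M^Ty_i+\bar M^T(\omega_i-\omega_{i+1})-J^{-1}\ip{y_i}b\,\mathbf 1 .
\end{equation}
The entries of $y_i$ lie in $[-1,1]$ and those of $\omega_i$ in $[0,1]$, so $\|g_i\|_\infty\le4$. Note that $g_i$ depends only on $z_0,\dots,z_{i-1}$. Let $\KL(z\|z')=\ip{z}{\log z-\log z'}$ and $\Lambda=1440$.

\begin{lemma}\label{lem:predict}
For every $n\ge1$ and every $z\ge0$ with sum $J$,
\[
\sum_{i=1}^n\big(\ip{g_i}{z_i}+\Lambda\KL(z_i\|z_{i-1})\big)\ge\|S_n\|_1-4J,
\qquad
\sum_{i=1}^n\ip{g_i}z\le n\|Mz-b\|_1+2J .
\]
\end{lemma}

Now fix an integer $n\ge1$ and let $T=n2^K$. We define iterates $x_1,\dots,x_T\in\cD$. For each $k\le K$, divide $\{1,\dots,T\}$ into $n2^k$ consecutive \emph{$k$-epochs} of length $2^{K-k}$. Let $z_{k,i}$ and $\lambda_{k,i}$ be the averages of $x_t^k$ and of $\log x_t^k$ over the $i$th $k$-epoch. Put $z_{k,0}=x_0^k$ and $\lambda_{k,0}=\log x_0^k$, where $x_0$ is uniform on each $E_j$. Let $g_{k,i}$ be given by \eqref{eq:g} for $M_k$, $b_k$ and the sequence $(z_{k,i})_i$. At the start of the $i$th $k$-epoch, choose any vector $f_{k,i}$ with
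\begin{equation}\label{eq:f}
\|f_{k,i}-(g_{k,i}-\Lambda\lambda_{k,i-1})\|_\infty\le\zeta .
\end{equation}
The tolerance $\zeta\le1$ will absorb the arithmetic errors of the network. Writing $i(k,t)$ for the index of the $k$-epoch containing $t$, let $x_t$ be the minimizer in
\begin{equation}\label{eq:step}
V_t=\min_{x\in\cD}\Big\{\ip cx+\sum_{k=0}^K2^k\ip{f_{k,i(k,t)}+\Lambda\log x^k}{x^k}\Big\}.
\end{equation}
The entropy terms make the minimizer unique and strictly positive.

\begin{lemma}\label{lem:multirate}
For any choices satisfying \eqref{eq:f},
\[
\Big|\frac1T\sum_{t=1}^TV_t-\min_\cD F\Big|\le\frac{(K+1)J(4+\Lambda\log|E|)}n+2^{K+1}J\zeta .
\]
Moreover, if \eqref{eq:f} holds for the choices made up to time $t$, then $\|\log x_t\|_\infty$ is bounded by a fixed polynomial in $T$, $|E|$ and $\|c\|_\infty$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:general}. Although the penalties have weights up to $2^K$, the first error term has no factor $2^K$. Level $0$, which has the most variables, is updated only $n$ times.

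\subsection{Networks for the Wasserstein distance between point sets}\label{sec:points}

\paragraph{Set up.}
Until Theorem~\ref{thm:main}, let $\eps=2^{-m}$ with $m\ge1$. The encoder consists of the usual piecewise linear hat functions, as in \citet{Y18}.

\begin{lemma}\label{lem:sketch}
There is a ReLU network $h$ of size $O(\eps^{-d})$ such that, for every weighted point set $A$, the vector $\mathbf h(A)$ is a probability measure on $\Gamma_\eps$ and $\W_p(A,\mathbf h(A))\le\sqrt d\,\eps$.
\end{lemma}
\begin{proof}
Let $h(v)$ be the law of $\lfloor v+\eps U\mathbf 1\rfloor_\eps$, where $U$ is uniform on $[0,1)$. This point lies in $\Gamma_\eps$, within distance $\sqrt d\,\eps$ of $v$. For $v'\in\Gamma_\eps$ and $q=(v-v')/\eps$, the mass at $v'$ is $(1-\max(0,q_1,\dots,q_d)+\min(0,q_1,\dots,q_d))_+$, which takes $O(1)$ units.
\end{proof}

Now suppose $d\ge2$, let $\mu,\nu$ be probability measures on $\Gamma_\eps$, and write $W=\W_p(\mu,\nu)$. Fix a dyadic $r\in[2\eps,1]$, which serves as a guess for $W$. Put
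\[
\eta=\eps/r,\qquad\delta=\eta r^p,\qquad J=2m+2,\qquad\kappa=C_0J^p,\qquad L=\eps^{-\max(d,p)},
\]
where $C_0$ is a sufficiently large constant.

\paragraph{The transport graph.}
Mass will travel along paths of $J$ edges. The paths use fine grids near their ends and coarse grids in the middle, where rounding has only a second-order effect on the cost.

A \emph{class} is a dyadic $\ell\in[2\eps,1]$. For each class put $\eta_\ell=\eps/\min(\ell,r)$, a dyadic number in $[\eta,1/2]$. For $1\le j\le m+1$, let $t_j=2^{j-m-2}$ if this number is at least $\eta_\ell$, and $t_j=0$ otherwise. Let $t_{J-j}=1-t_j$. Thus $0=t_1\le\dots\le t_{J-1}=1$. Let $\gamma_j$ be the largest dyadic number not exceeding
\[
\ell\sqrt{\eta_\ell\max\{\eta_\ell,\min(t_j,1-t_j)\}},
\]
and let $\Delta_j=t_j-t_{j-1}$ for $2\le j\le J-1$. All these quantities depend on $\ell$. We have $\gamma_j\ge\eta_\ell\ell\ge\eps$, and $\gamma_j=\eta_\ell\ell$ when $t_j\in\{0,1\}$. If $\Delta_j=0$, then $t_j\in\{0,1\}$. If $\Delta_j>0$, then $\Delta_j$ is dyadic and at least $\eta_\ell$, and the maximum under the square root lies in $[\Delta_j,2\Delta_j]$ for both $j-1$ and $j$. Hence in this case
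\begin{equation}\label{eq:mesh}
\tfrac12\ell\sqrt{\eta_\ell\Delta_j}\ \le\ \gamma_{j-1},\gamma_j\ \le\ \min\big\{\ell\sqrt{2\eta_\ell\Delta_j},\ \ell\Delta_j\big\},
\end{equation}
where the last bound uses that $\gamma_{j-1},\gamma_j$ and $\ell\Delta_j$ are dyadic.

Let $E_j$ be the disjoint union, over all classes, of the following \emph{layers} $E_{j,\ell}$ of directed edges $(v,v')$. We call $v$ the tail and $v'$ the head.
\begin{itemize}
\item $E_{1,\ell}$ consists of the edges $(v,\lfloor v\rfloor_{\eta_\ell\ell})$ with $v\in\Gamma_\eps$, each of cost $\kappa\eta_\ell\ell^p$. The layer $E_{J,\ell}$ consists of their reversals, each of cost $0$.
\item If $\Delta_j=0$, then $E_{j,\ell}$ consists of a loop of cost $0$ at each point of $\Gamma_{\gamma_j}$.
\item If $\Delta_j>0$, we call the layer \emph{dense}. For each ordered pair $Q,Q'$ of neighboring $\ell\Delta_j$-cells it contains the \emph{block} of edges $(\Gamma_{\gamma_{j-1}}\cap Q)\times(\Gamma_{\gamma_j}\cap Q')$. The cost of $(v,v')$ is $|v-v'|^p/\Delta_j^{p-1}$.
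\end{itemize}
For $x\in\cD$, let $\Phi_r(x)$ be $\sum_e\mathrm{cost}(e)x(e)$ plus two kinds of penalties. For every dyadic $s\in[\eps,1]$ and every $s$-cell $Q$ there are two \emph{terminal penalties},
\[
\kappa\eta^{1-p}s^p\,\big|x\{e\in E_1:\text{tail in }Q\}-\mu(Q)\big|,\qquad
\kappa\eta^{1-p}s^p\,\big|x\{e\in E_J:\text{head in }Q\}-\nu(Q)\big| .
\]
For every $1\le j<J$, class $\ell$, dyadic $s\in[\eta_\ell\ell,1]$ and $s$-cell $Q$ there is a \emph{junction penalty},
\[
\kappa(\ell^{p-1}s+s^p)\,\big|x\{e\in E_{j,\ell}:\text{head in }Q\}-x\{e\in E_{j+1,\ell}:\text{tail in }Q\}\big| .
\]
The factor in front of the absolute value is the \emph{weight} of the penalty, and $s$ is its \emph{side}.

\begin{theorem}\label{thm:graph}
We have $(1+2\eta)^{1-p}\,W^p\le\min_\cD\Phi_r\le W^p+C\kappa\eta(W^p+r^p)$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $v,v'\in\Gamma_\eps$, put $z=v'-v$, and let $\ell$ be the least class with $\|z\|_\infty\le\ell$. Put $v_j=\lfloor v+t_jz\rfloor_{\gamma_j}$ and $\xi_j=v_j-v-t_jz$. If $\Delta_j>0$, the points $v+t_{j-1}z$ and $v+t_jz$ lie in neighboring $\ell\Delta_j$-cells, and by \eqref{eq:mesh} rounding does not change these cells. So $v,v_1,\dots,v_{J-1},v'$ is a path of class $\ell$. Its dense edges cost
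\[
\sum_{j:\Delta_j>0}\Delta_j|z+w_j|^p,\qquad\text{where }w_j=\frac{\xi_j-\xi_{j-1}}{\Delta_j},\quad|w_j|^2\le\frac{C\ell^2\eta_\ell}{\Delta_j}\le C\ell^2 .
\]
If $\ell=2\eps$, then $\eta_\ell=1/2$ and this sum is $O(\eta_\ell\ell^p)$. Otherwise $\ell/2\le|z|\le\sqrt d\,\ell$, and
\[
|z+w_j|^p\le|z|^p+p|z|^{p-2}\ip z{w_j}+C\ell^{p-2}|w_j|^2 .
\]
This is Taylor's theorem when $|w_j|\le|z|/2$, and in the other case it holds because every term is $O(\ell^p)$ and $|w_j|\ge\ell/4$. Multiply by $\Delta_j$ and sum. The linear terms telescope to $p|z|^{p-2}\ip z{\xi_{J-1}-\xi_1}=O(\eta_\ell\ell^p)$, and each quadratic term is $O(\eta_\ell\ell^p)$. In both cases the whole path costs at most $|z|^p+C\kappa\eta_\ell\ell^p$.

If $\ell\le r$, then $\eta_\ell\ell^p=\eps\ell^{p-1}\le\eta r^p$. If $\ell>r$, then $\eta_\ell\ell^p\le\eta(2|z|)^p$. Routing an optimal coupling of $\mu$ and $\nu$ along these paths gives a vector $x\in\cD$ with no penalty and with the claimed cost.

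\emph{Lower bound.} Fix $x\in\cD$. Take random elements $X\sim\mu$, $e_j\sim x|_{E_j}$ for $1\le j\le J$, and $Y\sim\nu$. Let $X'$ be the tail of $e_1$ and $Y'$ the head of $e_J$. Couple $X$ with $X'$, and $Y'$ with $Y$, by \eqref{eq:greedy} for the family of cells. Couple the pair (class, head) of $e_j$ with the pair (class, tail) of $e_{j+1}$ by \eqref{eq:greedy} for the sets $\{\ell\}\times Q$ occurring in junction penalties. Gluing these couplings in sequence gives a joint law.

Let $\Pi_j$ be the sum of $\ell^{p-1}s+s^p$ over those sets $\{\ell\}\times Q$, with $Q$ an $s$-cell, that contain the first pair and not the second. Then $\kappa\sum_j\mathbb E\Pi_j$ is at most the total junction penalty. We claim that
\begin{equation}\label{eq:pathwise}
|X'-Y'|^p\le\sum_j\mathrm{cost}(e_j)+\kappa\sum_j\Pi_j .
\end{equation}
If two consecutive edges have different classes, the term with $s=1$ gives $\Pi_j\ge1$, and the claim holds once $\kappa\ge d^{p/2}$. Suppose that all edges have class $\ell$. Let $D_j$ be the distance from the head of $e_j$ to the tail of $e_{j+1}$. By \eqref{eq:separate}, $\ell^{p-1}D_j+D_j^p\le C\Pi_j$. Let $Z$ be the total length of the dense edges. Since $\sum_j\Delta_j=1$, we have $Z\le2\sqrt d\,\ell$, and by Jensen's inequality $Z^p$ is at most the total cost of these edges. Therefore
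\[
|X'-Y'|^p\le\Big(Z+2\sqrt d\,\eta_\ell\ell+\sum_jD_j\Big)^p\le Z^p+CJ^{p-1}\Big(\eta_\ell\ell^p+\sum_j\Pi_j\Big),
\]
where we used $(Z+D)^p\le Z^p+C(\ell^{p-1}D+D^p)$ for $D\ge0$. These constants do not depend on $C_0$, so \eqref{eq:pathwise} follows when $C_0$ is large.

Similarly, \eqref{eq:separate} and \eqref{eq:greedy} show that $\eta^{1-p}\,\mathbb E(|X-X'|^p+|Y'-Y|^p)$ is at most the total terminal penalty. Convexity with weights proportional to $\eta,1,\eta$ gives
\[
|X-Y|^p\le(1+2\eta)^{p-1}\big(\eta^{1-p}|X-X'|^p+|X'-Y'|^p+\eta^{1-p}|Y'-Y|^p\big).
\]
Taking expectations, we get $W^p\le(1+2\eta)^{p-1}\Phi_r(x)$.
\end{proof}

\paragraph{The hierarchy.}
The \emph{level} of a penalty is the least integer $k\ge0$ such that its weight is at most $2^k\kappa\delta$. Let $K$ be the largest level. For a given layer $E_{j,\ell}$ and $1\le k\le K$, let $s_k$ be the least side of a penalty of level at least $k$ that involves the layer, with $s_k=2$ if there is none. The layer is \emph{open} at level $k$ if it is dense and $s_k<\ell\Delta_j$. Otherwise it is \emph{closed}. At level $0$ exactly the dense layers are open, and at level $K+1$ all layers are closed.

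For $1\le k\le K$, the partition $\cP_k$ divides each open layer into singletons. It divides each closed layer according to the pair of $s_k$-cells containing the tail and the head. These partitions are nested because $s_k$ is nondecreasing in $k$. Each block of a closed dense layer lies in a single part. Define
\[
N_k=\#\{\text{penalties of level }k\}+\#\{\text{parts of $\cP_k$ in closed layers}\}+\sum_{E_{j,\ell}\text{ open at level }k}(\ell^2\eta_\ell\Delta_j)^{-d/2}.
\]
By \eqref{eq:mesh}, the last sum counts, up to a constant, the vertices of the open blocks. The network will never list their edges.

\begin{lemma}\label{lem:count}
The function $F=\Phi_r/(J\kappa\delta)$ defines a multiscale program in which only the $b_k$ depend on $(\mu,\nu)$, and they do so linearly. Moreover, $2^K\le4\eps^{-p}$, and $2^kN_k=\tO(L)$ for $0\le k\le K$.
\end{lemma}
\begin{proof}
A penalty of level $k$ depends only on $x^k$, and its coefficients in $M_k$ have absolute value at most $1/J$. Each edge occurs in at most $2(m+1)=J$ penalties, so the columns have norm at most $1$. Each of $\mu,\nu$ occurs with $m+1$ sides, so $\|b_k\|_1\le1$.

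For $s\ge\eta_\ell\ell$ we have $\ell\le s/\eta$, and hence
\begin{equation}\label{eq:weights}
\max(\ell^{p-1}s,\ s^p)\le\eta^{1-p}s^p=\delta(s/\eps)^p .
\end{equation}
So a penalty of side $s$ and level $k$ satisfies $2^k\le4(s/\eps)^p$, which bounds $2^K$. We also have
\begin{equation}\label{eq:budget}
(s/\eps)^p\,s^{-d}\le CL\qquad\text{for }\eps\le s\le2 .
\end{equation}
There are $\tO(1)$ layers and sides, and $\tO(s^{-d})$ penalties of side $s$. This bounds the first term of $2^kN_k$.

For $k=0$, each layer contributes $O(\eps^{-d})$ to the other two terms. Let $k\ge1$. A closed layer has $O(s_k^{-d})$ parts: in a dense layer the two cells are neighbors, and in any other layer the cell of the endpoint on the finer grid determines the cell of the other endpoint. Since $2^k\le4(s_k/\eps)^p$, including when $s_k=2$, the bound \eqref{eq:budget} applies again.

An open layer is involved in a junction penalty of level at least $k\ge1$ and side less than $\ell\Delta_j$. Thus $2^k\le4\ell^p\Delta_j/\delta$. Put $s=\eta_\ell\ell$. Since $d\ge2$ and $\Delta_j\ge\eta_\ell$,
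\[
2^k(\ell^2\eta_\ell\Delta_j)^{-d/2}\le\frac{4\ell^{p-1}s}{\delta}\,s^{-d}\Big(\frac{\eta_\ell}{\Delta_j}\Big)^{d/2-1}\le CL,
\]
by \eqref{eq:weights} and \eqref{eq:budget}.
\end{proof}

In Appendix~\ref{app:network} we implement the work at level $k$ in one $k$-epoch with size $\tO(N_k+N_{k+1})$. Together with Lemmas~\ref{lem:multirate} and~\ref{lem:count}, this gives the following.

\begin{lemma}\label{lem:network}
There is a ReLU network of size $\tO(L)$ which, given any probability measures $\mu,\nu$ on $\Gamma_\eps$, outputs a number $\widehat\Phi_r$ with $|\widehat\Phi_r-\min_\cD\Phi_r|\le\delta$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $1\le p<\infty$. Put $d_*=1$ if $d=1$, and $d_*=\max(d,p)$ otherwise. There is $C=C(d,p)$ such that, for all $0<\eps\le1/2$,
\[
C^{-1}\eps^{-d}\le\mathrm{size}_{d,p}(\eps)\le C\eps^{-d_*}\log^C(1/\eps).
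\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} The cube contains at least $(3\eps)^{-d}$ points with pairwise distances at least $3\eps$. Suppose that their number is at least $a+2$, where $a$ is the output dimension of $h$. Then their images under $h$ have a nontrivial affine dependence. As in Radon's theorem, its positive and negative parts, once normalized, are weighted point sets $A,B$ with disjoint supports and $\mathbf h(A)=\mathbf h(B)$. Thus $\mathcal N(A,B)=\mathcal N(A,A)\le\eps$, whereas $\W_p(A,B)\ge3\eps$. This is a contradiction. So $a+1\ge(3\eps)^{-d}$, and the size is at least $\max(a,1)$.

\emph{Upper bound.} First let $\eps=2^{-m}$. Use the encoder of Lemma~\ref{lem:sketch}, and put $\mu=\mathbf h(A)$ and $\nu=\mathbf h(B)$, so that $|W-\W_p(A,B)|\le2\sqrt d\,\eps$. For $d=1$, Appendix~\ref{app:line} approximates $W$ within $O(\eps)$ in size $\tO(1/\eps)$.

Let $d\ge2$. For each of the $m$ values of $r$, compute $U_r=(1+2\eta)^{p-1}(\widehat\Phi_r+2\delta)$, and let $U=\min_rU_r$. Theorem~\ref{thm:graph} and Lemma~\ref{lem:network} give
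\[
W^p+\eps^p\le U_r\le W^p+C\kappa(\eps/r)(W^p+r^p).
\]
Since $W\le\sqrt d$, some $r$ is within a constant factor of $W+\eps$. Hence, taking $C\kappa\ge1$,
\[
W^p+\eps^p\le U\le W^p+C\kappa\eps(W+\eps)^{p-1}\le(W+C\kappa\eps)^p .
\]
By Lemma~\ref{lem:arith}, a network of size $\tO(1)$ computes $U^{1/p}$ within $\eps$. We obtain a network $\rho_0$ of size $\tO(L)$ with $|\rho_0(\mu,\nu)-W|=O(\eps\log^p(1/\eps))$ for all probability measures $\mu,\nu$ on $\Gamma_\eps$.

In either case, take $\rho$ in Definition~\ref{def:pooled} to be half of the network approximating $W$. For a general target error $\eps$, apply the construction with a dyadic mesh comparable to a small constant times $\eps/\log^p(1/\eps)$.
\end{proof}

\paragraph{Symmetrizing before the comparison.}
In the form \eqref{eq:productnet}, the outer network sees only a symmetric function of the two histograms, and it has to separate them again. Appendix~\ref{app:productnet} does this and proves the following.

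\begin{corollary}\label{cor:productnet}
There are ReLU networks of the form \eqref{eq:productnet} with each of the following guarantees.
\begin{enumerate}
\item The size is $\tO(\eps^{-d_*-d})$, and the error is at most $\eps$ on all pairs of weighted point sets.
\item Given any distribution on pairs of weighted point sets and any $\tau\in(0,1/2]$, the size is $\tO(\eps^{-d_*})\log(1/\tau)$, and the error is at most $\eps$ with probability at least $1-\tau$. The size bound does not depend on the distribution.
\end{enumerate}
\end{corollary}

\section{Concluding Remarks}
For $p\le d$, a pooled network for $\W_p$ needs essentially no more parameters than its sketch has coordinates. Several questions remain. We do not know the optimal exponent for $p>d\ge2$, or whether the form \eqref{eq:productnet} attains nearly linear size uniformly over all inputs. Our upper bound uses the ambient dimension, and an analogue for sets of low intrinsic dimension would be useful. Finally, the result concerns the number of parameters only. The network is deep, relies on skip connections, and has some weights that are exponentially large in a power of $1/\eps$. We make no claim that training will find it.

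\appendix

\section{Proofs for the general framework}\label{app:general}

\subsection{Proof of Lemma~\ref{lem:predict}}
\begin{proof}
If $z$ has sum $J$, then
\[
\ip{g_i}z=\ip{y_i}{Mz-b}+\ip{\omega_i-\omega_{i+1}}{\bar Mz}.
\]
The second inequality follows because the last term telescopes and $\|\bar Mz\|_1\le2J$.

For the first inequality, let $\Psi_i$ be the sum over all rows of the Euclidean length of the corresponding pair of entries of $(S_i,\bar Mz_i)$. Then $\Psi_0\le2J$ and $\Psi_n\ge\|S_n\|_1$. Put
\[
D_i=\Psi_i-\ip{y_i}{S_i}-\ip{\omega_i}{\bar Mz_i}.
\]
Cauchy--Schwarz in each row gives $\Psi_{i-1}\ge\ip{y_i}{S_{i-1}}+\ip{\omega_i}{\bar Mz_{i-1}}$. Therefore
\[
\Psi_i-\Psi_{i-1}\le\ip{y_i}{Mz_i-b}+\ip{\omega_i}{\bar M(z_i-z_{i-1})}+D_i .
\]
Sum over $i$ and apply summation by parts to the middle term. The boundary terms are $\ip{\omega_{n+1}}{\bar Mz_n}-\ip{\omega_1}{\bar Mz_0}\le2J$, so
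\begin{equation}\label{eq:defect}
\|S_n\|_1\le4J+\sum_{i=1}^n\big(\ip{g_i}{z_i}+D_i\big).
\end{equation}

To bound $D_i$, fix a row and write $[\,\cdot\,]$ for the entry in that row. Let $q\in\R^2$ be the pair of entries of \eqref{eq:predict}, let $q'=([S_i],[\bar Mz_i])$, and let $\theta$ be the angle between them. The row contributes $|q'|(1-\cos\theta)$ to $D_i$. Put $e=|q'-q|$ and $w=[\bar Mz_{i-2}]>0$. We have
\[
e^2\ge\tfrac12(1-\cos\theta)(|q|+|q'|)^2,\qquad |q|+|q'|\ge\max(w,e).
\]
So the contribution is at most $4e^2/(w+e)$, which is increasing in $e$.

For $j\in\{i-1,i\}$ put $\alpha_j=[\bar M|z_j-z_{i-2}|]$. Since
\[
q'-q=\big([M(z_i+z_{i-1}-2z_{i-2})],\ [\bar M(z_i-z_{i-2})]\big),
\]
we have $e\le3\max_j\alpha_j$. The contribution is thus at most $36\sum_j\alpha_j^2/(w+\alpha_j)$. By Cauchy--Schwarz,
\[
\alpha_j^2\le\big[\bar M(\sqrt{z_j}-\sqrt{z_{i-2}})^2\big]\cdot2\big[\bar M(z_j+z_{i-2})\big]\le\big[\bar M(\sqrt{z_j}-\sqrt{z_{i-2}})^2\big]\cdot4(w+\alpha_j).
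\]
Let $H_i=\|\sqrt{z_i}-\sqrt{z_{i-1}}\|_2$, so that $H_0=0$. Summing over rows, and using that the column sums of $\bar M$ are at most $2$, we get
\[
D_i\le288\big((H_i+H_{i-1})^2+H_{i-1}^2\big)\le288\,(2H_i^2+3H_{i-1}^2).
\]
Hence $\sum_iD_i\le\Lambda\sum_iH_i^2$. Finally $H_i^2\le\KL(z_i\|z_{i-1})$, because $\log t\ge2(1-t^{-1/2})$ and the two vectors have the same sum. Substituting in \eqref{eq:defect} finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:multirate}}
\begin{proof}
Since $x_t$ is positive, the gradient of the objective in \eqref{eq:step} at $x_t$ is constant on each $E_j$. Consequently
\[
V_t=\ip cu+\sum_k2^k\ip{f_{k,i}+\Lambda\log x_t^k}{u^k}\qquad\text{for every }u\in\cD,
\]
where $i=i(k,t)$. By \eqref{eq:f}, it follows that for every $u\in\cD$, the number $V_t$ is within $2^{K+1}J\zeta$ of
\begin{equation}\label{eq:value}
\ip cu+\sum_k2^k\Big(\ip{g_{k,i}}{u^k}+\Lambda\ip{\log x_t^k-\lambda_{k,i-1}}{u^k}\Big).
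\end{equation}

Take $u=x_t$. The last inner product is then the average of $\KL(x_t^k\|x_{t'}^k)$ over the times $t'$ in the previous $k$-epoch, with $t'=0$ if $i=1$. By joint convexity, its average over the $i$th epoch is at least $\KL(z_{k,i}\|z_{k,i-1})$. Let $\bar x$ be the average of $x_1,\dots,x_T$. By Lemma~\ref{lem:predict}, the average over $t$ of the $k$th summand of \eqref{eq:value} is at least
\[
\frac1n\sum_{i=1}^{n2^k}\big(\ip{g_{k,i}}{z_{k,i}}+\Lambda\KL(z_{k,i}\|z_{k,i-1})\big)\ge2^k\|M_k\bar x^k-b_k\|_1-\frac{4J}n .
\]
So the average of \eqref{eq:value} is at least $F(\bar x)-4J(K+1)/n$.

Next take $u$ to be a minimizer of $F$. We have $\lambda_{k,i}\le0$ and $\lambda_{k,0}\ge-\log|E|$ entrywise. By Lemma~\ref{lem:predict}, the average of the $k$th summand is now
\[
\frac1n\sum_{i=1}^{n2^k}\big(\ip{g_{k,i}}{u^k}+\Lambda\ip{\lambda_{k,i}-\lambda_{k,i-1}}{u^k}\big)\le2^k\|M_ku^k-b_k\|_1+\frac{J(2+\Lambda\log|E|)}n .
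\]
These two bounds prove the first assertion.

For the second, fix a time $t_0$ and $e\in E$, and choose $u\in\cD$ with $u(e)=1$. Put $G=J(\|c\|_\infty+5\cdot2^{K+1})$. For $t\le t_0$, evaluating \eqref{eq:value} at $x_t$ gives $V_t\ge-G$. Evaluating it at $u$ then gives
\[
-2G\le\Lambda\sum_k2^k\ip{\log x_t^k-\lambda_{k,i(k,t)-1}}{u^k}.
\]
Sum over $t\le t_0$ and expand the averages $\lambda$. In $\sum_{t\le t_0}(\log x_t^k-\lambda_{k,i(k,t)-1})$, the vector $\log x_{t_0}^k$ has coefficient $1$, each $\log x_t^k$ with $1\le t<t_0$ has a nonnegative coefficient, and $\log x_0^k$ has coefficient at least $-2^{K-k}$. All these vectors are nonpositive. Hence
\[
-2GT\le\Lambda\big(\log x_{t_0}(e)+(K+1)2^KJ\log|E|\big).
\]
Since $J\le|E|$ and $2^K\le T$, this is the required bound.
\end{proof}

\section{Realization by ReLU networks}\label{app:network}

\subsection{Arithmetic}
The next lemma combines bit extraction \citep{BMM} with the median device of \citet{LSYZ}.

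\begin{lemma}\label{lem:arith}
Let $R\ge2$ and $0<\xi\le1/2$. There are ReLU networks of size $O(\log(R/\xi))$ that compute:
\begin{enumerate}
\item $e^t$ for $|t|\le R$, within a factor $e^{\pm\xi}$;
\item $\log t$ for $t\in[e^{-R},e^R]$, within $\xi$;
\item products, quotients and fixed real powers of numbers in $[e^{-R},e^R]$, within a factor $e^{\pm\xi}$;
\item products of two numbers in $[-R,R]$, within $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q=e^\xi$ and let $n$ be least with $2^n\ge2R/\xi+1$. After rescaling, (1) and (2) amount to computing $s\mapsto q^s$ and $q^s\mapsto s$ for $s\in[0,2^n-1]$, with an error of at most $1$ in $s$. Call $s\in[0,2^n)$ \emph{regular} if its fractional part is at most $3/4$. For regular $s$ and an integer $i\ge0$, either $s\ge2^i$ or $s\le2^i-1/4$. So the indicator $b$ of $s\ge2^i$ equals an affine function of $s$ clipped to $[0,1]$, and it also equals a clipped affine function of $q^s$. For $0\le z\le q^{2^n}$ we have $bz=\min(z,q^{2^n}b)$, so $O(1)$ units multiply $z$ by $q^{2^ib}$ or by $q^{-2^ib}$.

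Given a regular $s$, extract the binary digits of $\lfloor s\rfloor$ for $i=n-1,\dots,0$, subtracting $2^ib$ from $s$ at each step. The corresponding multiplications, starting from $1$, give $q^{\lfloor s\rfloor}$. Given $q^s$, extract the same digits, dividing by $q^{2^ib}$ at each step, to get $\lfloor s\rfloor$. For general $s$, at least two of $s$, $s+1/3$, $s+2/3$ are regular, and their integer parts are within $1$ of $s$. The median of the three outputs therefore has the required accuracy.

Part (3) follows by composing (2) and (1), with $R$ and $\xi$ changed by constant factors. For (4), apply (3) with accuracy $\xi/(20R^2)$ in the identity $tt'=(t+2R)(t'+2R)-2R(t+t')-4R^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:network}}
\begin{proof}
We run the method of Section~\ref{sec:general} on $F=\Phi_r/(J\kappa\delta)$. Choose $n=\tO(1)$ and $\zeta=\eps^{O(1)}$ so that the error in Lemma~\ref{lem:multirate} is at most $1/(2J\kappa)$. The quantities $T$, $|E|$ and $\|c\|_\infty$ are at most $\eps^{-O(1)}$. It suffices to maintain \eqref{eq:f} and to compute each $V_t$ within $1/(2J\kappa)$.

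\emph{Step 1: the recursion.} Write $f_k$ for the current vector $f_{k,i}$. Put $\tau_k=\Lambda(2^{k+1}-1)$ and $c_0=c$. For $k=0,\dots,K$ and $P'\in\cP_{k+1}$, define
\begin{equation}\label{eq:up}
\theta_k=c_k+2^kf_k,\qquad Z_k(P')=\sum_{P\in\cP_k,\,P\subseteq P'}e^{-\theta_k(P)/\tau_k},\qquad c_{k+1}=-\tau_k\log Z_k .
\end{equation}
For fixed $x^{k+1}$, the minimum of $\ip{\theta_k+\tau_k\log x^k}{x^k}$ equals $\ip{c_{k+1}+\tau_k\log x^{k+1}}{x^{k+1}}$. It is attained at
\begin{equation}\label{eq:down}
x^k(P)=\frac{e^{-\theta_k(P)/\tau_k}}{Z_k(P')}\,x^{k+1}(P'),\qquad
\log x^k(P)=\log x^{k+1}(P')+\frac{c_{k+1}(P')-\theta_k(P)}{\tau_k},
\end{equation}
for $P\subseteq P'$. Since $\tau_{k+1}=\tau_k+\Lambda2^{k+1}$ and $x^{K+1}=\mathbf 1$, these formulas solve \eqref{eq:step}, and $V_t=\sum_jc_{K+1}(E_j)$.

The vectors in \eqref{eq:up} depend only on $f_0,\dots,f_k$, so they are constant during a $k$-epoch. Hence \eqref{eq:down} also relates the averages of $x^k$ and $\log x^k$ over that epoch to the averages of $x^{k+1}$ and $\log x^{k+1}$. We can therefore execute the $i$th $k$-epoch as follows.
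\begin{enumerate}
\item[(a)] Compute $f_k$ from the earlier $k$-epochs, keeping the sums $S_i$ as running totals. Then compute \eqref{eq:up}.
\item[(b)] If $k<K$, execute the two $(k+1)$-epochs contained in this epoch and average their outputs. If $k=K$, record $V_t$ and use $x^{K+1}=\mathbf 1$.
\item[(c)] Use \eqref{eq:down} to output $z_{k,i}$ and $\lambda_{k,i}$.
\end{enumerate}
The schedule does not depend on the input, so it unrolls into an acyclic graph.

\emph{Step 2: storage.} Call a vector on $\cP_k$ a \emph{potential} if, on every block of every layer open at level $k$, it has the form
\[
\beta\,c(v,v')+\varphi(v)+\varphi'(v'),
\]
where the scalar $\beta$ does not depend on $(\mu,\nu)$. We store a potential through $\varphi,\varphi'$ on each open block and through its entries on closed layers. We store a mass vector $z_{k,i}$ through its two marginals on each open block and through its entries on closed layers. Each representation has $O(N_k)$ entries.

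Within a layer, the coefficient of an edge in a given penalty depends only on its tail or only on its head. So $M_kz$ and $\bar M_kz$ can be computed from the stored form of $z$, and $M_k^Ty$ and $\bar M_k^T\omega$ are potentials with $\beta=0$. These maps have size $\tO(N_k)$, since each stored entry meets at most $J$ penalties and the constant part of $\bar M_k$ has rank one. The vectors $c$ and $\lambda_{k,0}$ are potentials too.

On a layer that is open at both levels $k$ and $k+1$, the formulas reduce to $c_{k+1}=\theta_k$ and $x^k=x^{k+1}$, and we copy the stored data. On a layer that is open at level $k$ and closed at level $k+1$, the part $P'$ is constant on each block. By induction along the schedule, all of $c_k,\theta_k,f_k,\lambda_{k,i}$ are therefore potentials, and so are their computed versions.

\emph{Step 3: sums over blocks.} On layers closed at level $k$, we evaluate \eqref{eq:up} and \eqref{eq:down} entry by entry. For a block that is open at level $k$ and closed at level $k+1$, we need only the row and column sums of the matrix $e^{-\theta_k(v,v')/\tau_k}$. These determine its contribution to $Z_k$ and the marginals of $z_{k,i}$. Fix an edge $(v_0,v_0')$ of the block. Then
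\begin{align*}
\theta_k(v,v')={}&\theta_k(v,v_0')+\big(\theta_k(v_0,v')-\theta_k(v_0,v_0')\big)\\
&+\beta\big(c(v,v')-c(v,v_0')-c(v_0,v')+c(v_0,v_0')\big).
\end{align*}
So the matrix has entries $\alpha(v)G(v,v')\alpha'(v')$, where the positive vectors $\alpha,\alpha'$ are exponentials of linear expressions in the entries of $\theta_k$, and $G$ does not depend on the input. The required sums are $\alpha\cdot G\alpha'$ and $\alpha'\cdot G^T\alpha$, with entrywise products.

Because $c(v,v')$ depends only on $v-v'$, the matrix $G$ is a convolution kernel multiplied on both sides by fixed diagonal matrices. Embed both sides of the block in boxes of the lattice $\gamma\mathbb Z^d$, where $\gamma=\min(\gamma_{j-1},\gamma_j)$. After padding with zeros, the fast Fourier transform applies $G$ and $G^T$ \emph{exactly}, using linear units of total size $\tO((\ell\Delta_j/\gamma)^d)$. Here complex numbers are represented by pairs of reals. The layer has $O((\ell\Delta_j)^{-d})$ blocks, so it costs $\tO(\gamma^{-d})$. By \eqref{eq:mesh}, this is its contribution to $N_k$, up to logarithms.

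\emph{Step 4: errors.} We carry out each nonlinear operation by Lemma~\ref{lem:arith}, with range $R$ and accuracy $\xi$. Let $f_{k,i}$ be the vectors that the network actually represents, and let $x_t,V_t,z_{k,i},\lambda_{k,i},g_{k,i}$ be the exact quantities that they define. We prove \eqref{eq:f} by induction on time.

Suppose that it holds for all choices made so far. By Lemma~\ref{lem:multirate}, the corresponding $\|\log x_t\|_\infty$, and hence $\|f_k\|_\infty$, are at most $\eps^{-O(1)}$. So are $\|c_k\|_\infty$ and $\|\theta_k\|_\infty$, because
\[
\|c_{k+1}\|_\infty\le\|c_k\|_\infty+2^k\|f_k\|_\infty+\tau_k\log|E| .
\]
These bounds do not depend on the time reached. Thus one range $R=\eps^{-O(1)}$ covers all nonlinear operations, with room for the errors below. The components $\varphi,\varphi'$ pass only through linear units and need no bound.

The map $\theta_k\mapsto c_{k+1}$ is $1$-Lipschitz in the supremum norm. Positive linear combinations, including multiplication by $G$, do not increase relative errors. So the error in $c_{k+1}$ exceeds that in $c_k$ by at most $O(\tau_k\xi)$. As $\sum_{k'\le k}\tau_{k'}=O(\tau_k)$, both $\theta_k$ and $c_{k+1}$ have error $O(\tau_k\xi)$. Each use of \eqref{eq:down} then adds $O(\xi)$ to the relative error of the masses and to the absolute error of the logarithms. Therefore, for every completed epoch, the stored form of $z_{k,i}$ has relative error $O((K+1)\xi)$, and $\lambda_{k,i}$ has absolute error $O((K+1)\xi)$. These two errors do not accumulate over time, because the exact iterates are defined by the stored $f_{k,i}$.

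The pair \eqref{eq:predict} is a sum of $O(T)$ terms, so it has error $\eps^{-O(1)}\xi$. Its entries are at most $\eps^{-O(1)}$ in absolute value, and the entries of its second component are at least the reciprocal of the number of rows. Hence its normalization, and then $g_{k,i}$, are computed with error $\eps^{-O(1)}\xi$. The error in $V_t$ is $O(J\tau_K\xi)$. Taking $\xi$ to be a sufficiently high fixed power of $\eps$ gives \eqref{eq:f} for the next choices, as well as the required accuracy for $V_t$.

\emph{Step 5: size.} Each nonlinear operation has size $O(\log(1/\eps))$. So steps (a) and (c) have size $\tO(N_k+N_{k+1})$, where $N_{K+1}=J$. By Lemma~\ref{lem:count}, the total size is $\sum_{k=0}^Kn2^k\,\tO(N_k+N_{k+1})=\tO(L)$.
\end{proof}

\section{Extra proofs}

\subsection{The case $d=1$ of Theorem~\ref{thm:main}}\label{app:line}
\begin{proof}
Let $n=1/\eps$, and let $\mu,\nu$ be probability measures on $\Gamma_\eps$. For $0\le i<n$, form the key $\mu([0,i\eps])$ with label $+1$ and the key $\nu([0,i\eps])$ with label $-1$. Let $Z_1\le\dots\le Z_{2n}$ be the sorted keys, and let $q_k$ be the sum of the first $k$ labels. The quantile functions of $\mu$ and $\nu$ differ by $\eps q_k$ on $(Z_k,Z_{k+1})$, and they agree outside $[Z_1,Z_{2n}]$. Since $W$ is the $L_p$ distance between the quantile functions,
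\[
W^p=\sum_{k=1}^{2n-1}(Z_{k+1}-Z_k)\,|\eps q_k|^p .
\]
We use the sorting network of \citet{Bat}, which has $O(n\log^2n)$ comparators. Put $\zeta=\eps^{p+1}$. A comparator that receives keys $(u,v)$ and labels $(\alpha,\beta)$ outputs keys $(\min(u,v),\max(u,v))$ and labels $(\alpha+\theta,\beta-\theta)$. Here $\theta$ is $\beta-\alpha$ clipped to $[-\lambda,\lambda]$, with $\lambda=2(u-v)_+/\zeta$. This takes $O(1)$ units. It preserves the sum of the two labels and keeps them in $[-1,1]$. If $|u-v|\ge\zeta$, each label follows its key exactly.

Consequently, if $Z_{k+1}-Z_k\ge\zeta$, no comparator changes the sum of the labels attached to keys at most $Z_k$. The computed prefix sum $\hat q_k$ then equals $q_k$. In all cases $|\eps\hat q_k|\le2$, so
\[
\sum_k(Z_{k+1}-Z_k+\zeta)\,(|\eps\hat q_k|+\zeta)^p=W^p+O(n\zeta)=W^p+O(\eps^p).
\]
We compute this sum and its $p$th root by Lemma~\ref{lem:arith}(3), with $\xi=\eps$. The result is $W+O(\eps)$, and the size is $O(n\log^2n)$.
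\end{proof}

\subsection{Proof of Corollary~\ref{cor:productnet}}\label{app:productnet}
\begin{proof}
The proof of Theorem~\ref{thm:main} gives a grid with $a=\tO(\eps^{-d})$ points and an encoder that changes $\W_p$ by at most $\eps/4$. It also gives a network $\rho_0$ of size $\tO(\eps^{-d_*})$ that approximates $W=\W_p(\mu,\nu)$ within $\eps/4$ for all probability measures $\mu,\nu$ on the grid. Since $W\le\sqrt d\,\|\mu-\nu\|_1^{1/p}$, there is $\alpha=\eps^{O(1)}$ such that $\|\mu-\nu\|_\infty\le\alpha$ implies $W\le\eps/8$.

Fix $\psi\in[-1,1]^a$ and put $\sigma=\ip\psi{\mu-\nu}$. Consider the feature map $\phi(\mu)=(\mu,\ip\psi\mu\mu)$. From $\phi(\mu)+\phi(\nu)$ we obtain
\[
\sigma(\mu-\nu)=2\big(\ip\psi\mu\mu+\ip\psi\nu\nu\big)-\ip\psi{\mu+\nu}(\mu+\nu).
\]
Its inner product with $\psi$ is $\sigma^2$. Dividing by $\sqrt{\max(\sigma^2,\tau^2\alpha^2)}$, we obtain the two measures
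\[
\mu_\pm=\tfrac12\big(\mu+\nu\pm\theta(\mu-\nu)\big),\qquad\theta=\frac{\sigma}{\max(|\sigma|,\tau\alpha)}\in[-1,1].
\]
A mixture of an optimal coupling of $\mu,\nu$ and its transpose shows that $\W_p(\mu_+,\mu_-)\le W$. Equality holds if $|\sigma|\ge\tau\alpha$.

By Lemma~\ref{lem:arith}, networks of size $O(a\log(1/(\eps\tau)))$, including the one for $\phi$, compute $\mu_\pm$ within $\alpha/(4a)$ in each coordinate. To turn each result into a probability vector, take positive parts, form partial sums, cap them at $1$, set the last one to $1$, and take differences. This has size $O(a)$ and leaves an error of at most $\alpha$ in each coordinate. Apply $\rho_0$ to the two vectors and call the output $O_\psi$. We always have $-\eps/4\le O_\psi\le W+\eps/2$. If $|\sigma|\ge\tau\alpha$ or $\|\mu-\nu\|_\infty\le\alpha$, then also $O_\psi\ge W-\eps/2$.

For (1), take $\tau=1/2$, concatenate the feature maps for the $a$ coordinate vectors $\psi$, and output the maximum of the $O_\psi$. For (2), choose $\psi$ uniformly from $[-1,1]^a$. If $\|\mu-\nu\|_\infty>\alpha$, condition on all coordinates of $\psi$ except one at which $|\mu-\nu|$ is largest. This shows that $\Pr(|\sigma|<\tau\alpha)\le\tau$. By Fubini's theorem, some fixed $\psi$ fails with probability at most $\tau$ under the given input distribution.
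\end{proof}

\end{document}
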